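# Limits on phase coherence in cortical columns coupled through a shared synaptic kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooray, Rosch and Friston derived averaged equations for cortical columns whose intrinsic and extrinsic connections share one current-to-current kernel. They identified the phase equation with the Kuramoto (XY) model and predicted long-range order at low temperature. We ask whether these equations, driven by independent white noise, become ordered as the noise is reduced. We consider bounded, confining kernels and prove three results.

For weakly coupled columns with an analytic kernel, an unstable resting state and a single non-degenerate limit cycle, correlations decay exponentially on every network. The coupling threshold and the decay rate are uniform in the network size and remain fixed as the noise tends to zero. For weakly coupled columns whose deepest state is a non-degenerate limit cycle, including bistable columns, the phase correlations converge at low noise, uniformly in the network size. Their limits decay exponentially and do not depend on the kernel. Finally, for all-to-all coupling of any strength that leaves the common amplitude linearly stable, no stationary state of a large network is synchronized at any fixed noise level.

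**Author Summary**

Identical coupled oscillators usually fall into step when the noise is low. We study a model of the cortex in which weakly coupled columns fail to do so. A column that oscillates perfectly sends no net signal to its neighbours. It communicates only through its fluctuations, so reducing the noise weakens the interaction as much as it weakens the disturbance. We calculate the coherence that remains and bound how far it reaches.

## Introduction

Neural mass models describe a cortical column through a few populations coupled by synaptic kernels. Cooray, Rosch and Friston showed that a current-to-current kernel can create limit cycles in a column [1], and then derived the interaction between columns [2]. Their phase equation has the Kuramoto form. This suggests an ordered state at low noise, since the XY model has a Kosterlitz–Thouless phase on the square lattice [3] and a synchronization transition under all-to-all coupling [4].

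However, the coefficient of this phase interaction is the function whose zeros define the limit cycles. It therefore vanishes on them, and Appendix S1 of [2] accordingly replaces it by an average over fluctuations. Noise is thus responsible for both the coupling and the disorder, and it is natural to ask which effect prevails. Either answer is plausible. Fluctuations can select order among degenerate states [5], coupling through noise alone can synchronize oscillators [6], and non-equilibrium XY models can order even in two dimensions [7].

Two existing methods come close to this question. The reduction of a diffusion to a manifold of equilibria [8,9] describes low noise, but at a fixed network size. Perturbation theories for weakly interacting diffusions [10,11] allow any size, but compare the interaction with the relaxation rate of one unit. That rate vanishes with the noise here, so the admissible coupling vanishes too.

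In this work, we construct an expansion that is uniform in both size and noise. For weakly coupled columns with a single limit cycle, it excludes long-range order and a Kosterlitz–Thouless phase. We then identify the phase dynamics that replace the Kuramoto model, allowing bistable columns whose deeper state is the limit cycle. Lastly, we treat dense networks beyond weak coupling.

# Methods

## M1. Summary of previous results

Let $z_i=R_ie^{i\varphi_i}\in\mathbb C=\mathbb R^2$ be the complex amplitude of column $i$, for $1\le i\le N$. Averaging the kernel $P(x)=\sum_r B_rx^{2r-1}$ over a cycle gives

$$f(R)=\frac1{2\pi}\int_0^{2\pi}P(R\cos\alpha)\cos\alpha\,d\alpha ,$$

whose Taylor series $\sum_rB_r\binom{2r-1}{r-1}(R/2)^{2r-1}$ appears throughout [2]. Put $F(z)=f(|z|)z/|z|$. We study

$$dz_i=\Big[F(z_i)+\sum_jH_{ij}F(z_j)\Big]dt+\sigma\,dW_i. \tag{Eq. M1.1}$$

The drift is that of Eqs. R1.2–R1.3 in [2], written for $N$ columns. The intrinsic gain is absorbed into $f$, and the real matrix $H$ contains the ratios of extrinsic to intrinsic gain. We model the noise by independent planar Brownian motions $W_i$, so that $\sigma^2$ is the temperature. The coupling strength is

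$$\varepsilon=\max_i\sum_j\hat H_{ij},\qquad \hat H_{ij}=|H_{ij}|+|H_{ji}|.$$

We write $\operatorname{dist}(i,j)$ for the distance in the graph of non-zero entries of $\hat H$.

## M2. Assumptions and the stationary state

Throughout, $F$ is smooth and bounded with bounded derivatives, and $\limsup_{R\to\infty}f(R)<0$. Then $F=-\nabla V$, where $V(z)=-\int_0^{|z|}f$ grows linearly. We distinguish two further conditions.

**(A) Dominant limit cycle.** $V$ attains its minimum only on the circle $R=1$, and $f'(1)=-1$. Other stable states are allowed. The values $1$ and $-1$ only fix the units.

**(B) Single limit cycle.** Condition (A) holds, $f'(0)>0$, $f$ has no other positive zero, and $|\partial^\beta F|\le C^{|\beta|+1}|\beta|!$ for all multi-indices $\beta$.

The derivative bound follows from Cauchy's estimate whenever $P$ is a finite combination of tanh sigmoids. An example satisfying all of (B) is

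$$f(R)=\sqrt2\,R(1-R^2)(1+R^2)^{-3/2}. \tag{Eq. M2.1}$$

Define $x_j=-f(R_j)$, $M_{ij}=\delta_{ij}+H_{ij}\cos(\varphi_i-\varphi_j)$ and $S_{ij}=H_{ij}\sin(\varphi_i-\varphi_j)$. In polar coordinates,

$$dR_i=\Big[-(Mx)_i+\frac{\sigma^2}{2R_i}\Big]dt+\sigma\,d\beta_i,\qquad d\varphi_i=\frac{(Sx)_i}{R_i}dt+\frac{\sigma}{R_i}d\beta_i', \tag{Eq. M2.2}$$

with independent Brownian motions $\beta_i,\beta_i'$.

The extrinsic part of each radial drift is at most $\eta=\|f\|_\infty\max_i\sum_j|H_{ij}|$ in modulus. By the one-dimensional comparison theorem, the amplitudes lie between two families of independent diffusions, with stationary densities proportional to

$$R\exp\big(-2(V(R)\pm\eta R)/\sigma^2\big). \tag{Eq. M2.3}$$

Hence a stationary law exists if $\eta<-\limsup f$. It is unique because the noise is non-degenerate, and so it is invariant under a common rotation of all columns. We write $\mathbb E$ for the stationary expectation.

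## M3. Observables of a single column

Assume (B), fix any $\sigma_*$, and let $0<\sigma\le\sigma_*$. Unless stated otherwise, constants in $C$, $c$ and $\lesssim$ depend only on $f$ and $\sigma_*$.

An isolated column has stationary law $\pi\propto e^{-2V/\sigma^2}$. Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and put

$$D=\sigma\nabla,\qquad \Pi=\nabla^2V,\qquad \mathcal E=D^*D=-\sigma^2\Delta-2F\cdot\nabla .$$

The matrix $\Pi$ has radial eigenvalue $-f'$ and angular eigenvalue $-f/R$. On the limit cycle it is therefore a projection.

A function has *charge* $k$ if $b(e^{i\alpha}z)=e^{ik\alpha}b(z)$. For $E=2^n$ with $n\in\mathbb Z$, let $P_E$ be the spectral projection of $\mathcal E$ on the band $[E,2E)$. Let $P_0$ be the projection on constants. These projections preserve charge. An *atom of energy* $E$ is a function of definite charge in the range of $P_E$. We use the norm

$$\|b\|_*=\sum_E(1+E)^{1/4}\|P_Eb\|.$$

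In the next two lemmas, $u$ is any function that vanishes on the unit circle and has $C^2$ norm $\lesssim1$. The proofs are in Appendices S1 and S2.

**Lemma 1.**

1. $\|Fb\|\lesssim\sigma(\|b\|+\|Db\|)$ and $\|ub\|\lesssim\sigma\|b\|+\|Db\|$.
2. The non-zero spectrum of $\mathcal E$ lies above $c\sigma^2$. For each charge, at most $C$ bands with $E<1$ are non-empty.
3. $\|D^2b\|+\|\Pi Db\|\lesssim\|\mathcal Eb\|$.

**Lemma 2.** Let $a$ be an atom of energy $E$ with $\|a\|=1$. Put

$$\lambda=\sqrt{1+E},\qquad \omega=\min(1,\sigma+\sqrt E),\qquad [b]_m=\sum_{q=0}^m\lambda^{-q}\|D^qb\|.$$

Then

$$[a]_2\lesssim1,\quad [Da]_2\lesssim\sqrt E,\quad [D^2a]_1\lesssim E,\quad [ua]_2\lesssim\omega,\quad [uDa]_2+[\Pi Da]_2\lesssim\omega\sqrt E .$$

Moreover, every $b$ of definite charge satisfies

$$[Fb]_1\lesssim\sigma\lambda[b]_2,\qquad \|b\|_*\lesssim\lambda^{1/2}[b]_1=\|a\|_*[b]_1 .$$

# Results

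We first bound correlations uniformly in the noise (R1). We then derive the phase distribution at low noise (R2), and finally consider dense networks with stronger coupling (R3).

## R1. Decay of correlations, uniformly in the noise

**Theorem 1.** Assume (B) and fix $\sigma_*$. There are $\varepsilon_0>0$ and $C$, depending only on $f$ and $\sigma_*$, such that for every $N$, every $H$ with $\varepsilon<\varepsilon_0$ and every $0<\sigma\le\sigma_*$,

$$|\mathbb E\,z_i\bar z_j|\le CK_{ij},\qquad K=\sum_{n\ge0}(\hat H/\varepsilon_0)^n .$$

In particular, if $\varepsilon\le\varepsilon_0/2$, then

$$|\mathbb E\,z_i\bar z_j|\le2C(\varepsilon/\varepsilon_0)^{\operatorname{dist}(i,j)},\qquad \sum_j|\mathbb E\,z_i\bar z_j|\le2C .$$

The difficulty is that the input to a phase has size $\varepsilon\sigma$, whereas the phase relaxes at rate $\sigma^2$. We remove this input by a change of variables. We then iterate the stationarity equation in the manner of the Kirkwood–Salsburg equations [12].

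**Proof.**

*Step 1. Change of variables.* Write $F=(F(w_i))_i$ and $\Pi=\operatorname{diag}(\Pi(w_i))$, and define $w$ by

$$z=w-\xi,\qquad \xi=HF .$$

For small $\varepsilon$ this is a diffeomorphism, by the contraction principle. It commutes with rotations and has Jacobian $J=I+H\Pi$.

Put $Y_i=F(w_i-\xi_i)$ and $\kappa_j=\nabla^2F(w_j):(J^{-1}J^{-T})_{jj}$. Itô's formula gives

$$J\,dw=\big[(I+H)Y+\tfrac{\sigma^2}2H\kappa\big]dt+\sigma\,dW .$$

Since $(I+H)Y=JY+H(I-\Pi)Y$, the generator of $w$ is $L_0+\mathcal V$, where $L_0=-\frac12\sum_i\mathcal E_i$ and

$$\mathcal V=(Y-F)\cdot\nabla+\big[J^{-1}H(I-\Pi)Y\big]\cdot\nabla+\tfrac{\sigma^2}2\big[J^{-1}H\kappa\big]\cdot\nabla+\tfrac{\sigma^2}2\big(J^{-1}J^{-T}-I\big):\nabla^2 .$$

Expand $J^{-1}$ in its Neumann series and $Y$ in its Taylor series. We have $Y=F+\Pi\xi+Z$, where every term of $Z$ contains at least two factors $F$. Hence

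$$(Y-F)\cdot\nabla=\xi\cdot\Pi\nabla+Z\cdot\nabla,\qquad (I-\Pi)Y=(1+f')F+(I-\Pi)\Pi\xi+(I-\Pi)Z .$$

The functions $F$, $1+f'$ and $(I-\Pi)\Pi$ all vanish on the unit circle. Every term of $\mathcal V$ is therefore a product of bounded single-column functions, multiplied by one of

$$F(w_j)\,(\Pi\nabla)_i,\qquad u(w_l)F(w_j)\,\nabla_i,\qquad \sigma^2\nabla_i,\qquad \sigma^2\nabla_i\nabla_j . \tag{Eq. R1.1}$$

The indices may coincide. We take all components in the coordinates $w,\bar w$, so that each factor maps functions of definite charge to functions of definite charge.

*Step 2. A relative bound.* A term containing $n\ge1$ factors of $H$ is described by a tree $\tau$ with $n$ edges and a placement $p$ of its vertices in the network. Indeed, $J^{-1}$ and $J^{-T}$ produce paths, and $Y$ produces stars. The closed path in $\kappa_j$ is a path whose ends must be placed at the same column. We drop this restriction in upper bounds.

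Counting components separately, there are at most $C^n$ trees with $n$ edges. By (B), the product of the $C^2$ norms of the coefficients of each tree is also at most $C^n$.

Let $\Psi=\prod_ia_i(w_i)$ be a product of atoms with energies $E_i$, and put $\|\Psi\|_*=\prod_i\|a_i\|_*$. Apply Lemma 2 in each column. Whether or not their indices coincide, the four operators in Eq. R1.1 multiply this norm by at most a constant times

$$\lambda_j\omega_i\sqrt{E_i},\qquad \lambda_j\omega_l\sqrt{E_i},\qquad \sigma\sqrt{E_i},\qquad \sqrt{E_iE_j}.$$

We have $\lambda_j\omega_l\le\sigma+\sqrt{E_l}+\sqrt{E_j}$, and Lemma 1(2) gives $\sigma\sqrt{E_i}\lesssim E_i$. All four factors are thus bounded by a constant times the sum of the energies involved. The remaining coefficients act on $[\cdot]_1$ with norms controlled by their $C^2$ norms.

Now split each resulting factor into atoms. The term $(\tau,p)$ sends $\Psi$ to a sum of products of atoms $\Psi'$, which differ from $\Psi$ only on the image of $p$, and

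$$\sum\|\Psi'\|_*\le c_\tau\Big(\prod_{vv'\text{ edge of }\tau}\hat H_{p(v)p(v')}\Big)\Big(\sum_{v\in\tau}E_{p(v)}\Big)\|\Psi\|_* . \tag{Eq. R1.2}$$

Here the sum of $c_\tau$ over the trees with $n$ edges is at most $C_1^n$, with $C_1$ independent of $N$ and $\sigma$. Choose $\varepsilon_0$ so small that

$$2\sum_{n\ge1}(n+1)(n+2)(C_1\varepsilon_0)^n\le\tfrac12 . \tag{Eq. R1.3}$$

*Step 3. The stationarity equation.* We first show that $\mathbb E$ is a bounded functional on $L^2(\pi^{\otimes N})$. In this paragraph only, constants may depend on $N$, $H$ and $\sigma$. Let $U=\sigma^{-2}\sum_iV(z_i)$. If $\varepsilon_0$ is small in terms of $f$, Eq. M2.3 gives $\mathbb Ee^{3U/2}<\infty$. The drift is bounded, so the transition density at time one has a Gaussian upper bound [13]. Since $U$ is Lipschitz, this density is at most $Ce^{3(U(z)-U(z'))/2}$. Integrating over the stationary law of $z$ bounds the stationary density by $Ce^{-3U/2}$. The same bound holds for $w$, because $z-w$ and $J$ are bounded. The claim follows from $\int e^{-3U}e^{2U}<\infty$.

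Suppose that $E_\Psi=\sum_iE_i>0$. Then $\Psi_t=e^{tL_0}\Psi$ is a product of atoms with the same charges and energies, and $\|\Psi_t\|_*\le e^{-tE_\Psi/2}\|\Psi\|_*$. Its first two derivatives are square integrable by Lemma 2, and the generator has bounded coefficients. A cut-off argument therefore gives $\mathbb E(L_0+\mathcal V)\Psi_t=0$. Integrating in $t$,

$$\mathbb E\Psi=\int_0^\infty\mathbb E\,\mathcal V\Psi_t\,dt . \tag{Eq. R1.4}$$

Let $m$ be the supremum of $|\mathbb E\Psi|/\|\Psi\|_*$ over products of atoms. We have just shown that it is finite. Insert Eq. R1.2 into Eq. R1.4. With one vertex held at a given column, the sum of $\prod\hat H$ over placements is at most $\varepsilon^n$. The sum over that column gives $E_\Psi$, and the time integral gives $2/E_\Psi$. By Eq. R1.3, $m\le\max(1,m/2)$, where the value $1$ accounts for constant $\Psi$. Thus

$$|\mathbb E\Psi|\le\|\Psi\|_* . \tag{Eq. R1.5}$$

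*Step 4. Separated charges.* The matrix $K$ is symmetric, $K_{ii}\ge1$, and $\hat HK\le\varepsilon_0K$ entrywise. These properties persist if we add $\delta>0$ to every entry. We do so, and let $\delta\to0$ at the end.

For non-empty sets of columns, put $K(\Lambda_1,\Lambda_2)=\sum_{i\in\Lambda_1,\,j\in\Lambda_2}K_{ij}$. Call $(\Psi,\Lambda_1,\Lambda_2)$ *admissible* if both of the following hold:

- every non-constant factor of $\Psi$ lies in $\Lambda_1\cup\Lambda_2$;
- the two sets meet, or at least one of them carries non-zero total charge.

Let $m'<\infty$ be the supremum of $|\mathbb E\Psi|/(\|\Psi\|_*K(\Lambda_1,\Lambda_2))$ over admissible triples.

If the sets meet, this ratio is at most $1$ by Eq. R1.5. If they are disjoint and exactly one is charged, the ratio is $0$ by rotation invariance.

In the remaining case both sets are charged, and we use Eq. R1.4. Let $T$ be the image of a placement. For each resulting $\Psi'$, the pair $(\Lambda_1\cup T,\Lambda_2)$ is admissible, since either $T$ meets $\Lambda_2$ or the charge on $\Lambda_2$ is unchanged. Likewise $(\Lambda_1,\Lambda_2\cup T)$ is admissible. We may therefore use either pair for each summand $E_{p(v)}$ in Eq. R1.2.

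This summand vanishes unless $p(v)\in\Lambda_1\cup\Lambda_2$. If $p(v)=i\in\Lambda_1$, we use the first pair and the bound

$$K(\Lambda_1\cup T,\Lambda_2)\le K(\Lambda_1,\Lambda_2)+\sum_{v'\in\tau}K(\{p(v')\},\Lambda_2).$$

Sum the term for $v'$ over placements with $p(v)=i$, with weight $\prod\hat H$. Edges off the path from $v$ to $v'$ contribute at most $\varepsilon$ each. Along the path we use $\hat HK\le\varepsilon_0K$. The result is at most $\varepsilon_0^nK(\{i\},\Lambda_2)$, so the whole right-hand side contributes at most $(n+2)\varepsilon_0^nK(\Lambda_1,\Lambda_2)$. The case $p(v)\in\Lambda_2$ is symmetric.

As in Step 3, we obtain $m'\le\max(1,m'/2)$, and so $m'\le1$. Splitting into atoms gives

$$|\mathbb E\,a(w_i)b(w_j)|\le\|a\|_*\|b\|_*K_{ij}$$

whenever $i\ne j$ and $a,b$ have non-zero charges.

Finally, $z_i=w_i-\sum_lH_{il}F(w_l)$, and the functions $w$ and $F(w)$ have charge $1$. By the last inequality of Lemma 2 with $\lambda=1$, they have bounded norm $\|\cdot\|_*$. So do $|w|^2$, $w\bar F$ and $|F|^2$. Using Eq. R1.5 when two columns coincide, we get

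$$|\mathbb E\,z_i\bar z_j|\lesssim\big((I+\hat H)K(I+\hat H)\big)_{ij}\lesssim K_{ij}.\qquad\blacksquare$$

## R2. Phase dynamics at low noise

We now allow multistable columns. For small $\varepsilon$, define matrix functions of the phases by

$$B=SM^{-1},\qquad M\Gamma+\Gamma M^T=I .$$

With $\partial_i=\partial/\partial\varphi_i$, put

$$\mathcal L=\frac12\sum_{i,l}(I+BB^T)_{il}\,\partial_i\partial_l+\sum_lb_l\,\partial_l,\qquad b_l=\frac12\sum_jB_{lj}+\sum_{i,j}(S\Gamma)_{ij}\,\partial_iB_{lj}-(S\Gamma)_{ll}. \tag{Eq. R2.1}$$

This elliptic operator on the torus has a unique invariant law $\nu_H$. It involves neither $\sigma$ nor $f$. For fixed $N$, limiting diffusions of this kind and the role of a Lyapunov equation are known from [8,9]. The following estimate is uniform in $N$.

**Theorem 2.** Assume (A). There are $\varepsilon_1>0$ and $C$, depending only on $f$, such that for every $N$, every $H$ with $\varepsilon<\varepsilon_1$, every $0<\sigma\le1$ and every $k\in\mathbb Z^N$,

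$$\big|\mathbb E\,e^{ik\cdot\varphi}-\nu_H(e^{ik\cdot\varphi})\big|\le C\sigma(1+|k|_1)^5 .$$

Moreover,

$$\big|\nu_H(e^{i(\varphi_i-\varphi_j)})\big|\le C(\varepsilon/2\varepsilon_1)^{\operatorname{dist}(i,j)},\qquad \mathbb E\Big|\frac1N\sum_je^{i\varphi_j}\Big|^2\le C\Big(\frac1N+\sigma\Big).$$

**Proof.**

*Step 1. Amplitudes.* Put $r_i=R_i-1$. Choose $\delta\le1/4$ such that $-rf(1+r)\ge r^2/2$ for $|r|\le2\delta$. For small $\varepsilon$, condition (A) and Eq. M2.3 give

$$\mathbb E\big[(1+r_i^4)\,\mathbf 1_{|r_i|>\delta}\big]\lesssim e^{-c/\sigma^2}.$$

Let $\chi$ be a smooth cut-off, equal to $1$ for $|r|\le\delta$ and to $0$ for $|r|\ge2\delta$. Apply stationarity to $\chi(r_i)r_i^4$, using $|x_j|\lesssim|r_j|$ and Hölder's inequality. For $\mu=\max_i\mathbb Er_i^4$, this gives $\mu\lesssim\varepsilon\mu+\sigma^2\mu^{1/2}+\sigma^4$. Hence $\mu\lesssim\sigma^4$.

*Step 2. Three identities.* Write $e_k=e^{ik\cdot\varphi}$ and $|g|_{(p)}=\sum_k|\hat g(k)|(1+|k|_1)^p$. These norms are submultiplicative, and $\sum_i|\partial_ig|_{(p)}\le|g|_{(p+1)}$.

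Measured in $|\cdot|_{(6)}$, the row and column sums of $M-I$ and $S$ are $O(\varepsilon)$. Neumann series therefore define $B$ and the symmetric matrix $\Gamma$, with row and column sums $O(\varepsilon)$ and $O(1)$ respectively.

Take $g=e_k$. Apply stationarity to $g$, $r_jg$ and $r_jr_lg$, multiplied by $\chi(r_i)$ for each of the at most $|k|_1+2$ columns involved. By Step 1, differentiating or removing the cut-offs costs $O((1+|k|_1)^3e^{-c/\sigma^2})$. On their support, $r_i=x_i+O(r_i^2)$ and $1/R_i=1-x_i+O(r_i^2)$. Eq. M2.2 then gives

$$\mathbb E\Big[\sum_i(Sx)_i(1-x_i)\,\partial_ig+\tfrac{\sigma^2}2\Delta g\Big]\approx0, \tag{Eq. R2.2}$$

$$\mathbb E\big[(Mx)_j\,g\big]\approx\mathbb E\Big[\tfrac{\sigma^2}2g+x_j\sum_i(Sx)_i\,\partial_ig\Big], \tag{Eq. R2.3}$$

$$\mathbb E\big[\big((Mx)_jx_l+x_j(Mx)_l\big)g\big]\approx\sigma^2\delta_{jl}\,\mathbb Eg, \tag{Eq. R2.4}$$

where each error is $O(\sigma^3|g|_{(3)})$. By linearity, these hold for every $g$ of finite norm.

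*Step 3. Elimination of the amplitudes.* Given a matrix function $Q(\varphi)$, solve $M^TX+XM=Q$ by a Neumann series. Then $\sum_{j,l}|X_{jl}|_{(3)}\le\sum_{j,l}|Q_{jl}|_{(3)}$ and $\operatorname{tr}X=\operatorname{tr}(Q\Gamma)$. Summing Eq. R2.4 with $g=X_{jl}$ gives

$$\mathbb E[x^TQx]=\sigma^2\,\mathbb E\operatorname{tr}(Q\Gamma)+O\Big(\sigma^3\sum_{j,l}|Q_{jl}|_{(3)}\Big).$$

We may thus replace $x_jx_l$ by $\sigma^2\Gamma_{jl}$ in Eqs. R2.2 and R2.3.

The term linear in $x$ in Eq. R2.2 equals $\sum_j(Mx)_jg_j$, where $g_j=\sum_lB_{lj}\partial_lg$ and $\sum_j|g_j|_{(4)}\lesssim|g|_{(5)}$. Apply Eq. R2.3 to each $g_j$ and divide by $\sigma^2$:

$$\mathbb E\Big[\tfrac12\Delta g+\tfrac12\sum_jg_j+\sum_{i,j}(S\Gamma)_{ij}\,\partial_ig_j-\sum_i(S\Gamma)_{ii}\,\partial_ig\Big]=O(\sigma|g|_{(5)}).$$

The bracket equals $\mathcal Lg$, because $S\Gamma B^T=BM\Gamma B^T$ has symmetric part $BB^T/2$.

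*Step 4. Comparison with $\nu_H$.* For $k\ne0$,

$$\mathcal Le_k=-\tfrac12|k|_2^2(1-t_k)e_k,\qquad t_k=\frac{2i\,k\cdot b-k^TBB^Tk}{|k|_2^2}.$$

The row and column bounds, together with $|k|_1\le|k|_2^2$, give $|t_k|_{(5)}\lesssim\varepsilon$.

Let $\ell=\mathbb E-\nu_H$ and $m=\sup_k|\ell(e_k)|/|e_k|_{(5)}\le2$. We have $\ell(1)=0$ and

$$\ell(e_k)=\ell(t_ke_k)-2|k|_2^{-2}\,\mathbb E\mathcal Le_k .$$

Hence $m\lesssim\varepsilon m+\sigma$, which proves the first assertion.

Since $\nu_H$ does not depend on $f$, we may compute it with the kernel of Eq. M2.1. Letting $\sigma\to0$ in Theorem 1 for that kernel, and using Step 1, gives $|\nu_H(e^{i(\varphi_i-\varphi_j)})|\le CK_{ij}$ with absolute constants. After decreasing $\varepsilon_1$, this proves the second assertion. Summing over $i,j$ and using the first assertion proves the third. ∎

**First-order coherence.** To first order in $H$, the diffusion matrix in Eq. R2.1 is the identity and $b_i=\frac12\sum_jH_{ij}\sin(\varphi_i-\varphi_j)$. A Kuramoto model does therefore appear, but its ratio of coupling to temperature is set by the connectivity alone.

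For $k\neq0$, the identity $\nu_H(e_k)=\nu_H(t_ke_k)$ shows that $|\nu_H(e_k)|\lesssim\varepsilon$. Consequently, only the constant Fourier coefficient of $t_ke_k$ contributes at first order. For $i\ne j$ this gives

$$\nu_H(e^{i(\varphi_i-\varphi_j)})=-\tfrac14(H_{ij}+H_{ji})+O(\varepsilon^2). \tag{Eq. R2.5}$$

**Two columns in cascade.** Let $H_{12}=h$ be small and the only non-zero entry, and put $\theta=\varphi_1-\varphi_2$. Then $B=S$, $\Gamma_{22}=\frac12$ and $\Gamma_{12}=-\frac h4\cos\theta$. On functions of $\theta$,

$$\mathcal L=\big(1+\tfrac12h^2\sin^2\theta\big)\partial_\theta^2+\big(\tfrac12h\sin\theta+\tfrac34h^2\sin\theta\cos\theta\big)\partial_\theta .$$

Setting the probability flux to zero shows that the limiting density of the phase lag is proportional to

$$(\gamma-h\cos\theta)^{\frac1{2\gamma}-\frac14}\,(\gamma+h\cos\theta)^{-\frac1{2\gamma}-\frac14},\qquad \gamma=\sqrt{2+h^2}.$$

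Even two columns fail to lock as the noise vanishes.

## R3. Dense networks beyond weak coupling

The last result needs neither (A) nor (B). Let $H_s=(H+H^T)/2$, and let $\|\cdot\|_F$ denote the Frobenius norm.

**Theorem 3.** Suppose that all eigenvalues of $H_s$ are at least $-\vartheta$, where $0<\vartheta<1$. Let $0\le\chi\le1$ be a smooth amplitude window with compact support in $(0,R_0)$. For every $\sigma>0$, any stationary law of Eq. M1.1 satisfies

$$\mathbb E\Big|\frac1N\sum_j\chi(R_j)e^{i\varphi_j}\Big|^2\le\frac2N\Big(1+\frac{R_0^2\,\|\Delta V\|_\infty\|H_s\|_F^2}{\sigma^2\vartheta(1-\vartheta)}\Big).$$

For all-to-all coupling $H_{ij}=h/N$, the bound is $O(1/N)$ for every $h>-1$ and every fixed $\sigma$. The in-phase motion obeys $\dot z=(1+h)F(z)$, so $h=-1$ is exactly where its stable limit cycles lose their stability. For Eq. M2.1, section M2 guarantees a stationary law throughout $|h|<1$.

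**Proof.** Put $y_i=-2F(z_i)/\sigma^2$. We use the following result [14, Section 3.1]. A probability measure that is stationary for $\Delta+v\cdot\nabla$, with $v$ square integrable, has a density $\rho$. Furthermore, $\nabla\log\rho$ is the orthogonal projection of $v$ onto the closure $\mathcal G$ of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\rho)$.

Here $v=-(I+H)y$. Truncating $\sum_iV(z_i)$ shows that $y\in\mathcal G$. Thus $s=\nabla\log\rho+y$ belongs to $\mathcal G$, and $s+Hy$ is orthogonal to $\mathcal G$.

Integration by parts gives

$$T_{ij}:=\mathbb E[s_i\cdot y_j]=\mathbb E[y_i\cdot y_j]-\delta_{ij}d_i,\qquad d_i=2\sigma^{-2}\,\mathbb E\Delta V(z_i).$$

So $T$ is symmetric, and $\mathcal I:=\mathbb E|s|^2=-\operatorname{tr}(H_sT)$.

Let $A=I-(I+H_s/\vartheta)^{1/2}$. Then $A^2-2A=H_s/\vartheta$ and $\|A\|_F\le\|H_s\|_F/\vartheta$. We obtain

$$0\le\mathbb E|s-Ay|^2=(1-1/\vartheta)\,\mathcal I+\sum_i(A^2)_{ii}\,d_i ,$$

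and therefore

$$\mathcal I\le\frac{2\|\Delta V\|_\infty\|H_s\|_F^2}{\sigma^2\vartheta(1-\vartheta)} .$$

Now let $\zeta=\sum_j\chi(R_j)e^{i\varphi_j}$, and consider the angular vector field $X_j=iz_j\,\partial_{\varphi_j}|\zeta|^2$. It satisfies

$$X\cdot y=0,\qquad |X|^2\le4NR_0^2|\zeta|^2,\qquad -\operatorname{div}X\ge2(|\zeta|^2-N).$$

Since $\mathbb E[s\cdot X]=-\mathbb E\operatorname{div}X$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\zeta|^2-N\le\big(R_0^2N\mathcal I\;\mathbb E|\zeta|^2\big)^{1/2}.$$

Hence $\mathbb E|\zeta|^2\le2N+R_0^2N\mathcal I$, as required. ∎

## Discussion

We asked whether the averaged equations of [2] become ordered at low noise. For weakly coupled columns satisfying (B), they do not: the correlation length stays bounded as the noise vanishes, on every network. The identification with the XY model treats the coupling as independent of temperature, whereas the shared kernel makes the two proportional.

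This has a consequence for the estimation of connectivity. By Theorem 2 and Eq. R2.5, stationary coherence at low noise measures the symmetric part of $H$ to first order, without knowledge of the kernel or the noise level. An extrinsic gain with the same sign as the intrinsic gain favours anti-phase activity.

For bistable columns, Theorem 2 bounds correlations by an exponentially decaying term plus $C\sigma$. We have not shown that this remainder decays with distance. We have also not treated strongly coupled sparse networks, or estimated $\varepsilon_0$ numerically.

Finally, the results concern the first-order averaged equations with independent noise. Potential-to-current coupling between columns, as used in the later field theory [15], need not vanish on the limit cycle. The same is true of a different extrinsic kernel, or of higher-order terms in the averaging. In the regime of Theorem 1, an account of long-range cortical coherence needs some ingredient beyond Eq. M1.1.

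# S. Appendix

## S1. Proof of Lemma 1

The argument uses the Bochner identity and localization, as in the semiclassical analysis of Witten Laplacians [16]. It suffices to treat smooth, compactly supported functions, which form a core for $\mathcal E$. From $D\mathcal E=(\mathcal E+2\Pi)D$ we get

$$\|\mathcal Eb\|^2=\mathcal Q(Db),\qquad \mathcal Q(X)=\|DX\|^2+2\langle X,\Pi X\rangle . \tag{Eq. S1.1}$$

On any interval $\sigma_0\le\sigma\le\sigma_*$, part 1 is immediate. Part 2 follows there from the Poincaré inequality, which holds uniformly because $\liminf_{R\to\infty}V'(R)>0$ [17]. Part 3 then follows from Eq. S1.1. We may therefore assume that $\sigma$ is small.

*Part 1.* Expanding $\|Db+\frac3{2\sigma}Fb\|^2\ge0$ and integrating by parts gives

$$\|Db\|^2\ge\int\Omega\,|b|^2\,d\pi,\qquad \Omega=\frac{3f^2}{4\sigma^2}-\frac32\Delta V . \tag{Eq. S1.2}$$

This proves the first inequality, since $\Delta V$ is bounded.

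At the origin, $-\frac32\Delta V=3f'(0)>0$. Away from the origin, $|f|\ge c\min(1,|R-1|)$. Hence $\Omega\ge c$ wherever $|R-1|\ge C_2\sigma$, for a large constant $C_2$.

Let $\psi=\min(1,(|R-1|-C_2\sigma)_+)$. Applying Eq. S1.2 to $\psi b$ gives $\|\psi b\|\lesssim\sigma\|b\|+\|Db\|$. The second inequality follows because $|u|\lesssim\sigma+\psi$.

*A lower bound for $\mathcal Q$.* Let $X_R$ be the radial component of $X$. We claim that

$$\mathcal Q(X)\ge c\big(\|DX\|^2+\|X_R\|^2\big)-C\sigma^2\|X\|^2 . \tag{Eq. S1.3}$$

Choose $\delta\le1/4$ such that $-f'+f/R\ge1/2$ for $|R-1|\le2\delta$. If $X$ is supported in this annulus, then

$$\langle X,\Pi X\rangle\ge\tfrac12\|X_R\|^2-\int\frac fR|X|^2d\pi,\qquad \int\frac fR|X|^2d\pi=-\frac{\sigma^2}2\int\frac{\partial_R|X|^2}R\,d\pi\le2\sigma\|X\|\|DX\| .$$

This proves Eq. S1.3 for such $X$.

On $|R-1|\ge\delta$ we have $\frac56\Omega I+2\Pi\ge cI$. Near the origin this holds because $-\frac54(\Delta V)I+2\Pi$ equals $\frac12f'(0)I$ at $0$. Elsewhere, the term $f^2/\sigma^2$ dominates. If $X$ is supported in this region, Eq. S1.2 gives $\mathcal Q(X)\ge\frac16\|DX\|^2+c\|X\|^2$.

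A fixed smooth partition $\chi_1^2+\chi_2^2=1$ subordinate to the two regions satisfies

$$\mathcal Q(X)=\mathcal Q(\chi_1X)+\mathcal Q(\chi_2X)+O(\sigma^2\|X\|^2).$$

This proves the claim.

*Part 2.* If $b$ is radial, then $Db$ has only a radial component. Eqs. S1.1 and S1.3 give $\|\mathcal Eb\|^2\ge c\langle b,\mathcal Eb\rangle$, so $\mathcal E$ has a gap $c$ on radial functions.

For $b=\alpha(R)e^{ik\varphi}$ with $k\ne0$, it follows that

$$\|Db\|^2\ge c\|\alpha-\pi(\alpha)\|^2+\sigma^2\|\alpha/R\|^2 .$$

By the min–max principle, the spectrum below $c$ consists of at most one eigenvalue for each charge. This bounds the number of bands. Since $\pi(R\le2)\ge1/2$, we also have $\|\alpha\|\lesssim\|\alpha-\pi(\alpha)\|+\|\alpha/R\|$. Thus $\|Db\|^2\gtrsim\sigma^2\|b\|^2$.

*Part 3.* Put $X=Db$. Part 2 gives $\sigma\|X\|\lesssim\|\mathcal Eb\|$, and Eq. S1.3 then gives $\|DX\|+\|X_R\|\lesssim\|\mathcal Eb\|$. Finally, $\|\Pi X\|\lesssim\|X_R\|+\|(f/R)X\|$, and part 1 with $u=f/R$ bounds the last term. ∎

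## S2. Proof of Lemma 2

We have $\|Da\|\lesssim\sqrt E$, and Lemma 1(3) gives $\|D^2a\|+\|\Pi Da\|\lesssim E$. Applying Lemma 1(3) to the components of $Da$ gives

$$\|D^3a\|\lesssim\|D\mathcal Ea-2\Pi Da\|\lesssim\lambda E .$$

These estimates imply the first three bounds.

For $E\ge1$ we have $\omega=1$, and the next two bounds hold because $u$ and $\Pi$ are bounded in $C^2$. For $E<1$, Lemma 1 gives

$$\|ua\|\lesssim\sigma+\sqrt E,\qquad \|uDa\|+\|\Pi Da\|\lesssim(\sigma+\sqrt E)\sqrt E .$$

The first and second derivatives of these products obey the same bounds. Indeed, a derivative that falls on $u$ or $\Pi$ supplies a factor $\sigma$, and the other terms are covered by the estimates on $Da$, $D^2a$ and $D^3a$.

Lemma 1(1), applied to $b$ and $Db$, gives

$$[Fb]_1\lesssim\sigma\big(\|b\|+\|Db\|+\lambda^{-1}\|D^2b\|\big)\le\sigma\lambda[b]_2 .$$

For the last inequality, divide the bands $E'$ into three groups. Those with $E'<1$ contribute $O(\|b\|)$ to $\|b\|_*$, by Lemma 1(2). Those with $1\le E'\le\lambda^2$ contribute $O(\lambda^{1/2}\|b\|)$, by summing a geometric series. For the rest, $\|P_{E'}b\|\le\|Db\|/\sqrt{E'}$, so they contribute $O(\lambda^{-1/2}\|Db\|)$. ∎
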